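# IN HIGH DIMENSION, GREEDY-PROMPT FLOW IS GRADIENT FLOW ON A FASTER CLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), training on the prompt whose gradient best aligns with the population gradient has been observed to beat the population gradient itself. The advantage survives a normalization designed to remove any learning-rate effect, and its origin was left open. We show that high dimension can produce it. Suppose that the region of improving parameters has small Gaussian width, as in a curved valley, and that the deviations of prompt gradients from their mean are generically oriented. We prove that the raw and normalized greedy flows then follow *the same parameter path* as vanilla gradient flow, on explicit faster clocks. The objective may be nonconcave, and the number, sizes and correlations of the prompt gradients are otherwise unrestricted. Global dominance follows, up to a vanishing error, with no assumption coupling selection to steering. For Gaussian prompts we compute both clocks exactly. When the population gradient is small and there are $\alpha<1$ prompts per dimension, both flows gain the same factor $1/(1-\alpha)$, so normalization removes nothing. The normalized gain diverges at $\alpha=1$ and equals $\pi$ at $\alpha=2$.

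## 1 INTRODUCTION

Every RLVR update requires a choice of prompts, and a growing family of training methods chooses data by gradient alignment [Wang et al., 2024; Yang et al., 2026; Wang et al., 2026a]. Let $J_x$ be the return on prompt $x$, and let $J=\mathbb E_{x\sim d_0}J_x$. Anonymous [2026] studies the idealized rule $x^*\in\arg\max_x\langle\nabla J_x,\nabla J\rangle$ through three flows, called vanilla, raw greedy and normalized greedy:

$$\dot\theta^{(e)}=\nabla J,\qquad \dot\theta^{(g)}=\nabla J_{x^*},\qquad \dot\theta^{(i)}=\frac{\|\nabla J\|^2}{\langle\nabla J_{x^*},\nabla J\rangle}\nabla J_{x^*}.\tag{1}$$

At a given parameter, the first and third flows improve $J$ at the same rate. Yet a practical version of the third stays ahead in their language-model experiments. They interpret this as possible *orthogonal steering*, an effect beyond a larger step along $\nabla J$. They prove dominance by assuming that better-aligned prompts also steer toward larger gradients, and they ask whether this coupling is the right explanation or whether general properties of high-dimensional gradients are responsible.

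Two questions therefore remain: (1) why should selection by a parallel projection help once that projection has been normalized away? and (2) does selection take the model somewhere new, or to the same place sooner?

We answer both for generically oriented prompts on thin landscapes. Let $K$ be the convex hull of the deviations $\nabla J_x-\nabla J$, and let $\Pi_K$ be the nearest-point projection onto it. The raw greedy flow is equivalent to

$$\nabla J=\dot\theta-\Pi_K\dot\theta.\tag{2}$$

Since $J$ increases, time-averaged velocities are multiples of chords of a superlevel set. If that set is thin, concentration of measure makes $K$ look round from all such chords at once. The vector $\Pi_K\dot\theta$ then has one part along $\dot\theta$ and one part orthogonal to every chord. The first part speeds up the flow. The second pushes the parameters a vanishing distance into the valley wall, where a component of $\nabla J$ cancels it. That component enlarges $\|\nabla J\|^2$, so the normalization in Eq. 1 divides by too little.

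Our contributions are as follows:

- **One path, three clocks.** Thm. 1 shows that both greedy flows are asymptotically time changes of vanilla flow and identifies the time changes. Global dominance is a corollary. The result also covers the mean dynamics of top-fraction and best-of-$B$ selection.
- **Normalization cannot remove the gain.** For any pool of $O(d)$ prompts in dimension $d$, Thm. 2 shows that a raw speed-up forces a normalized speed-up. An effect that is entirely a learning-rate schedule can thus pass the normalization test.
- **An exact phase diagram.** Thm. 3 computes both speed-ups for Gaussian prompts. In this model dominance holds, while the previously assumed coupling fails with probability tending to one (Prop. 1).

## 2 PRELIMINARIES

**Preliminaries and Related Work.** Parameters lie in $\mathbb R^d$ with $d\ge2$, norms are Euclidean, and returns are $C^2$. We write $q(\theta)=\|\nabla J(\theta)\|$ and $W=q^2$. As in Anonymous [2026], expectations are exact and time is the cumulative learning rate. Theorems 1–2 of that paper are the closest earlier results. They order the three objective curves under the coupling assumption, but do not relate the greedy path to the vanilla path. App. A reviews other work on data selection and credits the tools used here.

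## 3 SELECTION HULLS AND THEIR FLOWS

**The Selection Hull.** We describe a selection rule by a closed convex set $\mathcal W$ of distributions on a finite prompt pool, with $d_0\in\mathcal W$. The rule uses a member of $\mathcal W$ with the largest mean score $\langle\nabla J_x,\nabla J\rangle$. For the greedy *oracle*, $\mathcal W$ is the whole simplex. For keeping the top fraction $\beta$, it is $\{w:w\le d_0/\beta\}$. For best-of-$B$, it consists of the laws obtained by picking, possibly at random, one of $B$ independent draws. The rule matters only through its *selection hull*

$$K_\theta=\Big\{\sum_xw_x\big(\nabla J_x(\theta)-\nabla J(\theta)\big):w\in\mathcal W\Big\}.$$

More generally, we allow any continuous family of compact convex sets $K_\theta\ni0$.

**The Greedy Flows.** A *raw greedy flow* is an absolutely continuous curve from $\theta_0$ such that, almost everywhere,

$$\dot\theta_t=\nabla J(\theta_t)+k_t,\qquad k_t\in\arg\max_{k\in K_{\theta_t}}\langle k,\nabla J(\theta_t)\rangle.\tag{3}$$

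Tied prompts may be mixed, as happens in vanishing-step limits of discrete selection. We take $\nabla J$ and $K_\theta$ to grow at most linearly for each fixed $d$, so solutions exist for all time [Aubin & Cellina, 1984]. Our results apply to every solution, so uniqueness is not needed.

Put $\rho(\theta)=1+\max_{k\in K_\theta}\langle k,\nabla J(\theta)\rangle/W(\theta)\ge1$. The *normalization* of a raw flow is

$$\theta^{(i)}_{N(t)}=\theta^{(g)}_t,\qquad N(t)=\int_0^t\rho(\theta^{(g)}_u)\,\mathrm du,$$

held constant if it reaches a critical point. This agrees with Eq. 1. Along all three flows, $J$ is nondecreasing.

**The Two Speed-Ups.** Let $U$ be uniform on the unit sphere. Define the *profile* of the hull by

$$\delta_\theta(r)=\big(\mathbb E_U\operatorname{dist}^2(rU,K_\theta)\big)^{1/2},\qquad\phi_\theta=\tfrac12\delta_\theta^2.$$

When $q(\theta)>0$, the equation $\phi_\theta'(r)=q(\theta)$ has a unique solution $r(\theta)\ge q(\theta)$ (App. C). Set

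$$S_g(\theta)=\frac{r(\theta)}{q(\theta)},\qquad S_i(\theta)=\frac{\delta_\theta(r(\theta))^2}{q(\theta)^2}.\tag{4}$$

Both are determined by the prompt gradients at $\theta$. Neither involves the Hessian.

## 4 TRAJECTORY EQUIVALENCE IN HIGH DIMENSION

**Our Formal Assumptions.** Consider a sequence of problems with $d\to\infty$, and fix constants $T>0$ and $L,M>1$. The objective $J$ and the initialization are deterministic, while the hulls are random. Let

$$\Theta=\{\theta:J(\theta)\ge J(\theta_0),\ \|\theta-\theta_0\|\le M\}.$$

Conditions on the hulls in the first two assumptions need only hold with probability tending to one.

**Assumption 1 (One-Sided Regularity).** *On $\Theta$, the map $\theta\mapsto K_\theta$ is $L$-Lipschitz in Hausdorff distance. For all $\theta,y\in\Theta$,*

$$J(y)\le J(\theta)+\langle\nabla J(\theta),y-\theta\rangle+L(1+q(\theta))\|y-\theta\|^2.\tag{5}$$

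**Assumption 2 (Nondegenerate Baseline).** *For $0\le s\le T+1$, the vanilla flow satisfies $\|\theta^{(e)}_s-\theta_0\|\le M-1$, $q(\theta^{(e)}_s)\ge1/L$ and $r(\theta^{(e)}_s)\le L$.*

**Assumption 3 (Thin Improvement Region).** *For a standard Gaussian vector $Z$,*

$$\mathbb E\sup_{\theta\in\Theta}\langle Z,\theta-\theta_0\rangle=o(\sqrt d).$$

**Assumption 4 (Generic Orientation).** *For each fixed $\theta$, the law of $K_\theta$ is invariant under orthogonal transformations.*

**Interpretation.** A1 bounds curvature only from above, so valley walls may be arbitrarily steep, provided the prompts share them. A2 keeps the baseline away from critical points and keeps the speed-ups bounded. A3 expresses that a pretrained model is already tightly constrained in most directions that affect its return. For example, A3 and Eq. 5 hold for

$$J=f-\tfrac12\langle F,HF\rangle,\qquad H\succeq0,\quad\operatorname{tr}(I+H)^{-1}=o(d),\tag{6}$$

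where $f$ is a smooth, possibly nonconcave function and $F$ is a smooth change of coordinates (App. B). The valley may be curved, may have any dimension $o(d)$, and needs no spectral gap.

A4 says that differences between prompts favor no direction of the landscape. It holds for an arbitrary fixed collection of deviation vectors after one common random rotation. App. C shows that invariance within a suitable subspace around the valley is enough.

Any instance with finitely many prompts is an RLVR problem on the ball in question. A common affine rescaling puts the returns in $(0,1)$, where they are the success probabilities of a two-response policy. This changes only the unit of time.

**The Three Flows Share a Path.** For $a\in\{g,i\}$, define the clock

$$\mathsf t_a(s)=\int_0^s\frac{\mathrm du}{S_a(\theta^{(e)}_u)}.$$

**Theorem 1 (Trajectory Equivalence).** *Under Assumptions 1–4, there are numbers $\varepsilon_d\to0$ and events of probability tending to one on which every raw greedy flow and its normalization satisfy*

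$$\big\|\theta^{(a)}_{\mathsf t_a(s)}-\theta^{(e)}_s\big\|+\big|J(\theta^{(a)}_{\mathsf t_a(s)})-J(\theta^{(e)}_s)\big|\le\varepsilon_d\tag{7}$$

*for all $s\in[0,T]$ and $a\in\{g,i\}$.*

Each greedy flow is thus reproduced by vanilla flow with its learning rate multiplied by $S_a$. Every held-out metric with a dimension-free Lipschitz constant inherits the same time change.

Our proof is in Apps. C–D. The main difficulty is that instantaneous velocities are discontinuous and have no dimension-free bound. An energy estimate shows that Eq. 2 remains approximately true for time-averaged velocities, to which concentration applies. We then pass to a limit in Hilbert space and compare the flows at equal objective levels. The objective terms cancel, and Grönwall's inequality forces the paths to coincide.

**Corollary 1 (Global Dominance).** *On the same events, for every $t\in[0,T]$,*

$$J(\theta^{(g)}_t)\ge J(\theta^{(i)}_t)\ge J(\theta^{(e)}_t)-\varepsilon_d.$$

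*If $S_i\ge S_0>1$ along the baseline, then for every $t\le T/S_0$,*

$$J(\theta^{(i)}_t)\ge J(\theta^{(e)}_{S_0t})-\varepsilon_d\ge J(\theta^{(e)}_t)+(S_0-1)t/L^2-\varepsilon_d.$$

Indeed, $N(t)\ge t$, and Thm. 2 below gives $\mathsf t_i(t)\le t$. In the second case $\mathsf t_i(S_0t)\le t$. Monotonicity of $J$, Eq. 7 and $W\ge L^{-2}$ along the baseline give the claims. App. B shows that dominance can fail by a dimension-free margin if either A3 or A4 is dropped.

## 5 THE SIZE OF THE SPEED-UP

### 5.1 Arbitrary Prompt Pools

**Raw Gain Forces Normalized Gain.** The following bounds are deterministic and use none of Assumptions 1–4.

**Theorem 2 (Universal Bounds).** *At every $\theta$ with $q(\theta)>0$, we have $1\le S_i\le S_g$. Moreover:*

*(a) If $\dim K_\theta\le\alpha d$ with $0<\alpha<1$, then*

$$1+\frac{1-\alpha}{\alpha}(S_g-1)^2\le S_i\le S_g\le\frac1{1-\alpha}.$$

*(b) For the oracle on at most $\alpha d$ prompts, with $\alpha\ge1$,*

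$$S_i\ge1+\tfrac12(e\alpha)^{-4}\min\{1,S_g-1\}^2.$$

Our proof in App. E.1 expresses $S_i-1$ through the failure of $\Pi_K(rU)$ to be a fixed multiple of $U$. A hull with low dimension or few faces cannot make this failure small.

### 5.2 Gaussian Prompt Pools

**An Exactly Solvable Model.** Take $n$ equally likely prompts with

$$J_x(\theta)=J(\theta)+\sigma\langle G_x-\bar G,\theta-\theta_0\rangle,\tag{8}$$

where $\sigma>0$ is fixed, the $G_x$ are independent standard Gaussian vectors, and $\bar G$ is their mean. For a standard Gaussian scalar $Z$, define

$$P(\kappa)=\Pr(Z>\kappa),\qquad m(\kappa)=\mathbb E(Z-\kappa)_+,\qquad V(\kappa)=\operatorname{Var}\big[(Z-\kappa)_+\big].$$

**Theorem 3 (Exact Speed-Ups).** *Use the oracle in Eq. 8, with $n/d\to\alpha\in(0,\infty)$. For each $q>0$, there is a unique $\kappa$ with $\alpha P(\kappa)<1$ and*

$$\frac q\sigma=\frac{(1-\alpha P(\kappa))\sqrt{1-\alpha V(\kappa)}}{\alpha\,m(\kappa)}.\tag{9}$$

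*At points with $\|\nabla J\|=q$,*

$$S_g\to\frac1{1-\alpha P(\kappa)},\qquad S_i\to\frac1{1-\alpha V(\kappa)}>1$$

*in probability, uniformly for $q$ in compact subsets of $(0,\infty)$.*

See App. E.2 for the proof. The hull is constant in $\theta$ and satisfies A4. The theorem also supplies the bound on $r$ in A2, for a suitable $L$, whenever $q$ is bounded above and below along the baseline. Letting $q/\sigma\to0$ in the formulas gives:

| Prompts per dimension | Raw speed-up | Normalized speed-up |
|---|---|---|
| $\alpha<1$ | $1/(1-\alpha)$ | $1/(1-\alpha)$ |
| $\alpha=1$ | $\infty$ | $\infty$ |
| $\alpha>1$ | $\infty$ | $1/(1-\alpha V(\kappa))$, where $P(\kappa)=1/\alpha$ |

At $\alpha=2$ we have $\kappa=0$ and $V(0)=\frac12-\frac1{2\pi}$, so the last entry is $\pi$. It diverges as $\alpha\downarrow1$ and tends to $1$ as $\alpha\to\infty$. The normalized gain therefore peaks when the pool size equals the dimension.

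**The Coupling Is Not the Cause.** Let $\rho_x=\langle\nabla J_x,\nabla J\rangle/W$, and let $\nabla J_{x,\perp}$ be the component orthogonal to $\nabla J$. Assumptions 3–4 of Anonymous [2026], with the margin condition $\lambda(\rho_{\min}-1)>\epsilon_c$ of their dominance theorem, imply

$$\langle\nabla W,\nabla J_{x^*,\perp}\rangle>\langle\nabla W,\nabla J_{z,\perp}\rangle\quad\text{for every }z\text{ with }\rho_z\le1.\tag{10}$$

**Proposition 1 (Failure of Projection–Steering).** *In the setting of Thm. 3, with $q(\theta_0)>0$, Eq. 10 fails at $\theta_0$ with probability tending to one.*

*Proof.* At $\theta_0$, the orthogonal components are exchangeable and independent of the scores. Given the scores, Eq. 10 has probability at most $1/(1+\#\{z:\rho_z\le1\})$. This count is $(\frac12+o(1))n$ in probability. ∎

## 6 CONCLUSIONS, DISCUSSIONS, AND LIMITATIONS

**Conclusion.** On thin landscapes, generically oriented prompt gradients suffice to make normalized greedy selection dominate vanilla gradient flow. The orthogonal motion raises the gradient norm by a constant factor while moving the parameters a vanishing distance from the vanilla path. Its net effect is the learning-rate multiplier in Eq. 4.

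**Consequences for Experiments.** A gain that survives normalization does not show that selection changes what a model learns. Our result suggests comparing checkpoints at equal objective values. Under our assumptions, their parameters agree while their gradient norms differ. Vanilla training with the multiplier $S_i$ is the corresponding baseline.

**Limitations.** We analyze flows scored by the exact population gradient. Finite step sizes, the leave-one-out tournament of Anonymous [2026] and its empirical normalization are not covered. Our compactness argument gives no rate for $\varepsilon_d$. We have not tested the assumptions on language models, where prompt gradients may be correlated with the landscape. Coordinates that do not affect $J$, and enter each $J_x$ through a separate additive term, can be deleted before applying the theorem. A positive fraction of weakly curved directions can, however, violate A3.

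## A OTHER RELATED WORK AND TOOLS

**Theory of Data Selection.** Fan et al. [2026] compute the one-step gain of alignment-based selection with Gaussian scores. Wang et al. [2026b] distinguish improving the endpoint from reaching it with less data. Cui et al. [2026] optimize active-learning schedules using low-dimensional equations for summary statistics. Thm. 1 instead identifies the whole parameter path for a general class of objectives.

**Landscape Geometry.** Wen et al. [2024] model language-model losses as river valleys, and Xu et al. [2026] select samples using an explicit split into stiff and flat directions. Larsen et al. [2022] use Gaussian widths of sublevel sets to study training in random subspaces. Inequalities like Eq. 5 go back to Degiovanni et al. [1985] and resemble a one-sided form of the relaxed smoothness of Zhang et al. [2020].

**Sources of the Method.** Eq. 2 is a doubly nonlinear evolution equation [Colli & Visintin, 1990]. Our limit argument draws on the energy method of Sandier & Serfaty [2004] and on evolution variational inequalities [Ambrosio et al., 2008]. Lemma 1 uses the concentration-and-net argument of Milman [1971]. The valley walls act as Lagrange multipliers, much as queues do in greedy scheduling [Stolyar, 2005].

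**Cited Results.** We use the following facts. The first two are in Chapters 5 and 7 of Vershynin [2018]. The Gaussian width of a set $A$ is $\mathbb E\sup_{y\in A}\langle Z,y\rangle$.

1. *Spherical concentration.* If $f$ is 1-Lipschitz on the unit sphere, then $\Pr(|f(U)-\mathbb Ef(U)|\ge\epsilon)\le2e^{-cd\epsilon^2}$.
2. *Sudakov's inequalities.* A set of width $w$ has an $\epsilon$-net of size at most $\exp(Cw^2/\epsilon^2)$. Its image under a $\Lambda$-Lipschitz map has width at most $\Lambda w$.
3. *Convex Gaussian min-max theorem* [Gordon, 1988; Thrampoulidis et al., 2015]. Let $a$ and $u$ range over compact convex sets, and let $\psi$ be continuous and convex–concave. For a standard Gaussian matrix $G$ and independent standard Gaussian vectors $Z,Z'$, put
$$\Phi=\min_a\max_u\{a^\top Gu+\psi(a,u)\},\qquad\varphi=\min_a\max_u\{\|a\|\langle Z',u\rangle+\|u\|\langle Z,a\rangle+\psi(a,u)\}.$$
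Then $\Pr(\Phi<c)\le2\Pr(\varphi\le c)$ and $\Pr(\Phi>c)\le2\Pr(\varphi\ge c)$ for all real $c$.

## B ANALYTICAL EXAMPLES

Below, $c$ and $C$ denote positive constants independent of $d$.

**Curved Valleys.** In Eq. 6, let $F$ be a $C^2$ diffeomorphism of $\mathbb R^d$ with $F(\theta_0)=0$. Suppose that $\nabla f$, $\nabla^2f$, $F'$, $(F')^{-1}$ and $F''$ have operator norms at most $C$. Since $\nabla J=\nabla f-F'^\top HF$, we have $\|HF\|\le C(1+q)$. Convexity gives

$$\tfrac12\langle F(y),HF(y)\rangle\ge\tfrac12\langle F(\theta),HF(\theta)\rangle+\langle HF(\theta),F(y)-F(\theta)\rangle.$$

Taylor expansion of $f$ and $F$ now yields Eq. 5. On $\Theta$ we have $\langle F,(I+H)F\rangle\le C$. This ellipsoid has width at most $C\sqrt{\operatorname{tr}(I+H)^{-1}}$, and $F^{-1}$ is Lipschitz, so A3 holds.

**Generic Orientation Is Needed.** Take $J(u)=-\frac12(u_1^2+2u_2^2+d\sum_{j>2}u_j^2)$, start from $(-1,-1,0,\dots,0)$, and use two equally likely prompts with returns $J\pm u_2$. A1–A3 hold, with $r$ bounded by Thm. 2(a).

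Vanilla flow has $|u_2|=u_1^2$. Raw greedy has $\dot u_1=-u_1$ and $\dot u_2=1-2u_2$ until $u_2$ reaches zero, where it stays. Hence $|u_2|<u_1^2$ on the greedy path after time zero. At equal values of $J$, greedy therefore has smaller $|u_2|$ and smaller $W=-2J+2u_2^2$. Both vanilla and normalized greedy satisfy $\dot J=W$. The latter is thus strictly behind at each $t>0$, by an amount independent of $d$.

**Thinness Is Needed.** Take $J(u,z)=-\frac12\|u\|^2-\|z\|^2$ with $u,z\in\mathbb R^{d/2}$, and start from $u=0$, $\|z\|=1$. Let $K$ be the unit ball of a uniformly random subspace of dimension $d/2$, with projector $Q$. A1, A2 and A4 hold. Since $W=-4J-\|u\|^2$ and vanilla keeps $u=0$,

$$J(\theta^{(e)}_t)-J(\theta^{(i)}_t)=\int_0^te^{-4(t-t')}\|u^{(i)}_{t'}\|^2\,\mathrm dt'.$$

The raw field is $\nabla J+Q\nabla J/\|Q\nabla J\|$. At $\theta_0$, $\|Q\nabla J\|\to\sqrt2$ and the norm of the field's $u$-component tends to $1/2$ in probability. The normalized field is Lipschitz on a neighborhood of $\theta_0$, with constant and radius independent of $d$. Hence $\|u^{(i)}_t\|\ge ct$ on a fixed initial interval, and normalized greedy again falls behind by a dimension-free margin.

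## C PROOFS: ROUNDNESS OF THE SELECTION HULL

In Apps. C–D, the constants $c,C$ depend only on $L,M,T$ unless stated otherwise.

**Properties of the Profile.** Let $D_\theta(v)=\frac12\operatorname{dist}^2(v,K_\theta)$. This function is convex, with 1-Lipschitz gradient $v-\Pi_{K_\theta}v$. The distance itself is convex, 1-Lipschitz and zero at the origin. Averaging over $U$ gives:

- **(P1)** $\delta$ is convex, nondecreasing and 1-Lipschitz. The derivative $\phi'$ is nondecreasing and 1-Lipschitz. Both vanish at zero.
- **(P2)** Where $\delta>0$, the function $\phi'=\delta\delta'$ is strictly increasing and lies in $[\delta^2/r,\delta]$. Elsewhere $\phi'=0$.
- **(P3)** In any Hilbert space, $v\mapsto\phi(\|v\|)$ has the 1-Lipschitz gradient $\mathcal R(v)=\phi'(\|v\|)v/\|v\|$, with $\mathcal R(0)=0$.

Here P2 and P3 follow from P1. All three pass to locally uniform limits of profiles, and $\phi'$ then converges locally uniformly too. Since $K_\theta$ is compact, $\phi'_\theta(r)\to\infty$. Thus $r(\theta)$ exists uniquely, and P1 gives $r(\theta)\ge q(\theta)$.

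By A2 and P2, $\delta_{\theta_0}(L)\ge1/L$. Convexity gives $\delta_{\theta_0}(r)\ge r/L^2$ for $r\ge L$. By A1, $\delta_\theta(r)$ is $L$-Lipschitz in $\theta$. Together with $\delta^2\le r\phi'$, this yields

$$r\le C(1+\delta_\theta(r)),\qquad\delta_\theta(r)\le C(1+\phi_\theta'(r))\qquad(\theta\in\Theta,\ r\ge0).\tag{11}$$

**Uniform Concentration.** For $A\ge1$, call $a(y-y')$ an *$A$-chord* if $|a|\le A$ and $y,y'\in\Theta$.

**Lemma 1.** *Let $\eta_d(A)$ be the supremum of $|\operatorname{dist}(v,K_\theta)-\delta_\theta(\|v\|)|$ over $\theta\in\Theta$ and sums $v$ of two $A$-chords. For fixed $A$, $\eta_d(A)\to0$ in probability.*

*Proof.* Fix $\theta$, $v$ and $\epsilon>0$. Rotating $K_\theta$ does not change its profile. By A4, the difference in the statement therefore has the law of $\operatorname{dist}(\|v\|U,K_\theta)-\delta_\theta(\|v\|)$, with $U$ independent of $K_\theta$.

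Condition on $K_\theta$. The distance is $4AM$-Lipschitz in $U$, so its mean and root mean square differ by $O(d^{-1/2})$. For large $d$, the difference exceeds $\epsilon$ in absolute value with probability at most $2e^{-c'd}$, where $c'$ depends only on $\epsilon,A,M$.

By A3 and Sudakov's inequality, the parameter set $\Theta^5\times[-A,A]^2$ has a deterministic net of any fixed mesh with $e^{o(d)}$ points. Apply a union bound on this net. When A1 holds, the difference is Lipschitz in these parameters with a dimension-free constant, so the bound extends to the whole set. ∎

Choose $A_d\to\infty$ so slowly that the event

$$\mathcal E_d=\{\text{A1 and A2 hold, and }\eta_d(A_d)\le1/A_d\}$$

has probability tending to one. On $\mathcal E_d$, for fixed $A$ and uniformly over $\theta\in\Theta$ and $A$-chords $v,z$,

$$\|\nabla D_\theta(v)\|=\delta_\theta(\|v\|)+o(1),\qquad\langle\nabla D_\theta(v),z\rangle=\langle\mathcal R_\theta(v),z\rangle+o(1).\tag{12}$$

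The first identity is Lemma 1. For the second, the function $u\mapsto D_\theta(v+uz)-\phi_\theta(\|v+uz\|)$ is $o(1)$ on $[0,1]$ and has a $2\|z\|^2$-Lipschitz derivative. Its derivative at zero is therefore at most $o(1)/u+u\|z\|^2$ in absolute value, for every $u\in(0,1]$.

## D PROOFS: TRAJECTORY EQUIVALENCE

Take any sequence of dimensions tending to infinity, realizations in $\mathcal E_d$, and raw greedy flows $\theta_t$. It suffices to find a subsequence along which the error in Eq. 7 tends to zero uniformly in $s$. The rest of the argument is deterministic.

Translate so that $\theta_0=0$ and $J(0)=0$. Write

$$g_t=\nabla J(\theta_t),\qquad j_d(t)=J(\theta_t),\qquad\gamma_s=\theta^{(e)}_s.$$

Let $t_d$ be the smaller of $T+1$ and the first time that $\|\theta_t\|=M$. Then $\theta_t\in\Theta$ for $t\le t_d$. Put $\Psi_t=\frac12\|g_t\|^2+\langle k_t,g_t\rangle\ge0$, so that

$$j_d'=\Psi+\tfrac12\|g\|^2\ge\|g\|^2.$$

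Eq. 5 at $\theta_0$ bounds $J$ on $\Theta$. Hence $\int_0^{t_d}\|g\|^2\le C$.

### D.1 Averaging the Velocity

**Increments.** Fix $\tau\in(0,1]$. The estimates in this subsection hold for all sufficiently large $d$, depending on $\tau$, with constants independent of $\tau$.

Let $t\le t'\le\min(t+\tau,t_d)$ and $v=(\theta_{t'}-\theta_t)/\tau$. Each $k_u$ lies within $LM$ of the convex set $K_{\theta_0}$, which contains zero. Therefore

$$\operatorname{dist}(v,K_{\theta_0})\le\frac1\tau\int_t^{t'}\|g\|+LM.$$

Since $v$ is a $1/\tau$-chord, Eqs. 11–12 imply

$$\|\theta_{t'}-\theta_t\|\le C\Big(\tau+\int_t^{t'}\|g\|\Big)\le C\sqrt\tau.\tag{13}$$

In particular $\liminf t_d>0$. Pass to a subsequence with $t_d\to t_*>0$, and take $\tau<t_*/3$.

**The Energy Estimate.** Let a bar denote the average over $[t,t+\tau]$. For $t\le t_d-\tau$, define

$$v_t=\frac{\theta_{t+\tau}-\theta_t}\tau,\qquad\hat g_t=\nabla D_{\theta_t}(v_t),\qquad\Gamma_t=\Psi_t+\tfrac12\|\hat g_t\|^2-\langle g_t,v_t\rangle.$$

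By Eq. 13, $\|v\|\le C(1+\overline{\|g\|})$, so $\int\|v\|^2\le C$. Since $v_t-\hat g_t\in K_{\theta_t}$, the maximizing property of $k_t$ gives

$$\Gamma_t=\tfrac12\|g_t-\hat g_t\|^2+\langle g_t,k_t-(v_t-\hat g_t)\rangle\ge\tfrac12\|g_t-\hat g_t\|^2.$$

For $u\in[t,t+\tau]$, A1 and Eq. 13 place $k_u$ within $C\sqrt\tau$ of $K_{\theta_t}$. Thus

$$\|\hat g_t\|=\operatorname{dist}(v_t,K_{\theta_t})\le\overline{\|g\|}+C\sqrt\tau.$$

Eqs. 5 and 13 also give

$$\overline\Psi+\tfrac12\overline{\|g\|^2}=\frac{j_d(t+\tau)-j_d(t)}\tau\le\langle g_t,v_t\rangle+C\sqrt\tau\,(1+\|g_t\|)\|v_t\|.$$

Combining these two bounds with Jensen's inequality,

$$\Gamma\le\Psi-\overline\Psi+C\sqrt\tau\,(1+\|g\|)\big(1+\overline{\|g\|}\big).$$

Because $\Psi\ge0$, Fubini's theorem yields

$$\int_0^{t_d-\tau}(\Psi-\overline\Psi)\le\int_0^\tau\Psi\le j_d(\tau)\le C\sqrt\tau.$$

The last step uses Eq. 5 at $\theta_0$ and Eq. 13. It follows that $\int\Gamma\le C\sqrt\tau$. Finally,

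$$j_d'-\langle\hat g,v\rangle=\Gamma+\langle g-\hat g,v\rangle+\tfrac12\big(\|g\|^2-\|\hat g\|^2\big).$$

By Cauchy–Schwarz, we obtain on $[0,t_d-\tau]$

$$\|g-\hat g\|_{L^2}+\|j_d'-\langle\hat g,v\rangle\|_{L^1}\le C\tau^{1/4}.\tag{14}$$

### D.2 The Limiting Curves

**Compactness.** Hold $\theta_t$ constant after $t_d$. The inner products among the points $\theta_t$ and $\gamma_s$ are bounded and equicontinuous in their time arguments, by Eq. 13 and $\|\dot\gamma\|\le L$. Along a subsequence, they converge uniformly to a positive semidefinite kernel. This kernel is realized by two continuous curves in a Hilbert space: $X_t$ for $t\le t_*$, and $Y_s$ for $s\le T+1$. Both start at zero.

The curve $Y$ is $L$-Lipschitz and satisfies $\|Y_s\|\le M-1$. The difference quotients of $X$ are bounded in $L^2$. Hence $X$ is absolutely continuous with $\dot X\in L^2$, and its difference quotients converge to $\dot X$ in $L^2[0,b]$ for each $b<t_*$.

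By Arzelà–Ascoli, we may also assume that $\delta_{\theta_t}(r)\to\delta_t(r)$ locally uniformly in $(t,r)$. Write $\phi_t$ and $\mathcal R_t$ for the associated objects. They satisfy P1–P3 and Eq. 11.

Apply Eq. 5 to $\gamma_s$ and $\gamma_{s+\epsilon}$, and let $\epsilon\downarrow0$. This gives $\langle\dot\gamma,\nabla^2J\,\dot\gamma\rangle\le C$, so $q(\gamma_s)^2-2Cs$ is nonincreasing. By Helly's theorem, we may assume that $q(\gamma_s)\to q_s\in[1/L,L]$ for every $s$. Then $J(\gamma_s)$ converges uniformly to

$$\ell(s)=\int_0^sq_u^2\,\mathrm du.$$

We have $\|\dot Y_s\|\le q_s$ almost everywhere. Conversely, Eq. 5 gives $\ell(s+\epsilon)-\ell(s)\le q_s\|Y_{s+\epsilon}-Y_s\|+C\epsilon^2$. Therefore

$$\|\dot Y_s\|=q_s\quad\text{for almost every }s.\tag{15}$$

**The Limiting Gradient.** Put $p_t=\mathcal R_t(\dot X_t)$ and $\omega_t=\delta_t(\|\dot X_t\|)$. For every $s$ and every $b<t_*$, we claim that on $[0,b]$,

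$$\begin{aligned}\|g_t\|&\to\omega_t&&\text{in }L^2,\\ \langle g_t,\gamma_s-\theta_t\rangle&\to\langle p_t,Y_s-X_t\rangle&&\text{in }L^2,\\ j_d'(t)&\to\|p_t\|\,\|\dot X_t\|&&\text{in }L^1.\end{aligned}\tag{16}$$

To see this, fix $\tau$. By Eq. 14, the left sides are within $C\tau^{1/4}$ of $\|\hat g_t\|$, $\langle\hat g_t,\gamma_s-\theta_t\rangle$ and $\langle\hat g_t,v_t\rangle$. Both $v_t$ and $\gamma_s-\theta_t$ are $1/\tau$-chords. By Eq. 12, these quantities equal

$$\delta_{\theta_t}(\|v_t\|),\qquad\langle\mathcal R_{\theta_t}(v_t),\gamma_s-\theta_t\rangle,\qquad\langle\mathcal R_{\theta_t}(v_t),v_t\rangle$$

up to $o(1)$. They depend only on profiles and inner products, so they converge to the corresponding expressions in $X$ and $Y$. Letting $\tau\to0$ and using P1 and P3 proves the claim.

In particular, $j_d$ converges locally uniformly on $[0,t_*)$ to an absolutely continuous function $j$ with $j'=\|p\|\|\dot X\|$.

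**Two Variational Inequalities.** Apply Eq. 5 at $\theta_t$ with $y=\gamma_s$, and pass to the limit using Eq. 16. Eq. 11 gives $\omega_t\le C(1+\|p_t\|)$. Taking rational $s$ first and then using continuity, we obtain for almost every $t<t_*$ and all $s$

$$\ell(s)\le j(t)+\langle p_t,Y_s-X_t\rangle+C(1+\|p_t\|)\|Y_s-X_t\|^2.\tag{17}$$

Next apply Eq. 5 at $\gamma_s$ with $y=\theta_t$. Its linear term is $-\frac12\partial_s\|\gamma_s-\theta_t\|^2$. Integrate in $s$, pass to the limit, and differentiate. At every $s$ where $Y$ is differentiable, and for all $t<t_*$,

$$j(t)\le\ell(s)+\langle\dot Y_s,X_t-Y_s\rangle+C\|Y_s-X_t\|^2.\tag{18}$$

### D.3 Comparison at Equal Levels

**The Paths Coincide.** Let $[0,t_1)$ be the set of $t<t_*$ with $j(t)<\ell(T+1)$. On this interval, define

$$s(t)=\ell^{-1}(j(t)),\qquad\Delta(t)=\|X_t-Y_{s(t)}\|.$$

Since $\ell$ is bi-Lipschitz, $s$ is absolutely continuous.

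Suppose that $\Delta(t_0)=0$, and choose a small $\epsilon>0$ with $s(t_0)+2\epsilon\le T+1$. On a right neighborhood of $t_0$, we have $\Delta\le\epsilon$ and $s(t)+\epsilon\le T+1$. Eq. 17 at $s(t)+\epsilon$ gives

$$\epsilon/L^2\le C\epsilon\|p_t\|+C\epsilon^2(1+\|p_t\|).\tag{19}$$

For sufficiently small $\epsilon$, this forces $\|p_t\|\ge c$ almost everywhere on that neighborhood. There $s'>0$ almost everywhere, so preimages of null sets under $s$ are null and the chain rule applies to $Y_{s(t)}$.

At $s=s(t)$, the objective values cancel in both Eq. 17 and Eq. 18. Since $\dot X_t=(\|\dot X_t\|/\|p_t\|)\,p_t$, we obtain

$$\tfrac12(\Delta^2)'=\langle\dot X_t,X_t-Y_{s(t)}\rangle+s'\langle\dot Y_{s(t)},Y_{s(t)}-X_t\rangle\le C\big(\|\dot X_t\|+s'\big)\Delta^2.$$

The coefficient is integrable, so Grönwall's inequality gives $\Delta=0$ on the neighborhood. Since $\Delta$ is continuous and $\Delta(0)=0$,

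$$X_t=Y_{s(t)}\qquad(0\le t<t_1).$$

Eq. 19 now shows that $s'>0$ almost everywhere on $[0,t_1)$.

**The Raw Clock.** By Eq. 15, $\|\dot X_t\|=s'q_{s(t)}$. Also $\|p_t\|\|\dot X_t\|=j'=s'q_{s(t)}^2$. Hence

$$\phi_t'(\|\dot X_t\|)=\|p_t\|=q_{s(t)}.$$

Since $\|\theta_t-\gamma_{s(t)}\|\to0$, the profile at $\gamma_{s(t)}$ converges to $\delta_t$. By the strict monotonicity in P2, the roots $r(\gamma_{s(t)})$ converge to $\|\dot X_t\|$. Thus, for almost every $t<t_1$,

$$S_g(\gamma_{s(t)})\to s'(t),\qquad S_i(\gamma_{s(t)})\to\omega_t^2/q_{s(t)}^2.$$

In particular $s'\ge1$.

We claim that $s(t)\to T+1$ as $t\uparrow t_1$. If $t_1<t_*$, this follows from the definition of $t_1$. Otherwise $\|X_{t_*}\|\le M-1$, so $t_d=T+1$ for large $d$. The claim then follows from $s(t)\ge t$.

Choose $b<t_1$ with $s(b)=T+\frac12$. Both speed-ups are at least one (App. E.1). A change of variables and dominated convergence give, uniformly on $[0,b]$,

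$$\mathsf t_g(s(t))\to t,\qquad\mathsf t_i(s(t))\to\int_0^t\frac{j'}{\omega^2}.\tag{20}$$

The first limit, with the uniform convergence of distances and objective values, proves Eq. 7 for $a=g$.

**The Normalized Clock.** Fix a small $\epsilon\le\frac12$, and apply Eq. 5 at $\theta_t$ with $y=\gamma_{s(t)+\epsilon}$. Uniformly on $[0,b]$,

$$\epsilon/L^2-o(1)\le C\epsilon\|g_t\|+C\epsilon^2(1+\|g_t\|).$$

Hence $\|g_t\|\ge c$ there for large $d$. Since $\rho(\theta_t)=j_d'/\|g_t\|^2$, Eq. 16 implies

$$N(t)=\int_0^t\frac{j_d'}{\|g\|^2}\longrightarrow\int_0^t\frac{j'}{\omega^2}$$

uniformly on $[0,b]$. This is the second limit in Eq. 20. Because $N'\ge1$, we get $N^{-1}(\mathsf t_i(s(t)))\to t$ uniformly where $s(t)\le T$. This proves Eq. 7 for $a=i$ and completes the proof of Thm. 1. ∎

**A Weaker Orientation Assumption.** A3 and A4 entered only through Lemma 1. Suppose instead that $\Theta$ lies within $o(1)$ of $\theta_0+E$, for a deterministic subspace $E$ with $\dim E\to\infty$, and has width $o(\sqrt{\dim E})$. It then suffices that the law of $K_\theta$ be invariant under orthogonal maps fixing $E^\perp$ pointwise. Define the profile with $U$ uniform on the sphere of $E$. Lemma 1 follows after projecting chords onto $E$, and the rest is unchanged. The prompt gradients may therefore have arbitrary structure in the stiff directions $E^\perp$.

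## E PROOFS: THE SPEED-UPS

### E.1 Universal Bounds

**A Variance Identity.** Fix $\theta$, and put

$$k=\Pi_K(rU),\qquad\chi=\mathbb E\langle k,U\rangle,\qquad z=k-\chi U.$$

The equation $\phi'(r)=q$ reads $r-\chi=q$, so $S_g-1=\chi/q$. Also $rU-k=qU-z$ and $\mathbb E\langle z,U\rangle=0$. Hence

$$q^2(S_i-1)=\mathbb E\|z\|^2=\mathbb E\|k\|^2-\chi^2.\tag{21}$$

Since $0\in K$, we have $\langle k,rU-k\rangle\ge0$, and so $\mathbb E\|k\|^2\le r\chi$. Eq. 21 gives $0\le q^2(S_i-1)\le q\chi$. This is $1\le S_i\le S_g$.

**Low-Dimensional Hulls.** The projection of $U$ onto the span of $K$ has mean squared norm at most $\alpha$. Cauchy–Schwarz gives $\chi^2\le\alpha\mathbb E\|k\|^2\le\alpha r\chi$. Thus $\chi\le\alpha r$, which is $S_g\le1/(1-\alpha)$. Eq. 21 also gives $q^2(S_i-1)\ge(1/\alpha-1)\chi^2$. This proves (a).

**Polytopes.** For (b), we may assume that $\chi>0$ and that

$$\varrho:=\frac{\sqrt{2(S_i-1)}}{\min\{1,S_g-1\}}<1.$$

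Suppose that $k$ lies in the relative interior of a face $\mathcal F$. Let $Q$ project onto the direction space of $\mathcal F$. Then $Q(rU-k)=0$, and $k_{\mathcal F}=(I-Q)k$ depends only on the face. It follows that

$$QU=Qz/q,\qquad(I-Q)U=\big(k_{\mathcal F}-(I-Q)z\big)/\chi.$$

Therefore $\|U-k_{\mathcal F}/\chi\|\le\|z\|/\min(q,\chi)$. By Eq. 21 and Markov's inequality, the balls of radius $\varrho$ centered at the points $k_{\mathcal F}/\chi$ cover at least half of the sphere.

Each ball meets the sphere in a cap smaller than a hemisphere, with base radius at most $\varrho$. Such a cap has at most the area of a hemisphere of radius $\varrho$, so its probability is at most $\frac12\varrho^{d-1}$.

Each proper face is determined by at most $d$ affinely independent vertices. With $n\le\alpha d$ prompts, the number of faces, including $K$, is thus at most $\sum_{j\le d}\binom nj\le(e\alpha)^d$. Hence $(e\alpha)^d\varrho^{d-1}\ge1$, and $\varrho\ge(e\alpha)^{-2}$. This proves (b). ∎

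### E.2 Gaussian Prompts

**The Scalar Equation.** Gaussian integration by parts gives $\mathbb E[Z(Z-\kappa)_+]=P$. Since $m+\kappa=\mathbb E(\kappa-Z)_+>0$,

$$P-V=m(m+\kappa)>0.\tag{22}$$

The functions $P$, $m$ and $V$ are strictly decreasing, the last because $V'=-2m(1-P)$. On $\{\alpha P<1\}$, the right side of Eq. 9 therefore increases continuously and strictly from $0$ to $\infty$. This proves existence and uniqueness. Fix such a $\kappa$, and put

$$r_\kappa=\frac{\sigma\sqrt{1-\alpha V}}{\alpha m},\qquad\beta_\kappa(r)=r\sqrt{1-\alpha V}-\sigma(m+\kappa).$$

By Eq. 22, $\beta_\kappa(r_\kappa)=\sigma(1-\alpha P)/(\alpha m)>0$. All limits below are in probability.

**Gaussian Comparison.** Let $G$ have rows $G_x$, and let $a=w-\mathbf1/n$, where $w$ ranges over the simplex. Then

$$\operatorname{dist}(re_1,K)=\min_a\max_{\|u\|\le1}\{ru_1-\sigma a^\top Gu\}.$$

By the min-max theorem of App. A and Gaussian symmetry, upper and lower bounds in probability transfer to this distance from

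$$\varphi(r)=\min_a\Big(\big\|re_1+\sigma\|a\|Z'\big\|-\sigma\langle Z,a\rangle\Big)_+.$$

Set $\zeta=\sigma\sqrt d\,\|a\|$. Since $\|Z'\|^2/d\to1$ and $Z_1'/\sqrt d\to0$, the norm in this expression equals $(1+o(1))\sqrt{r^2+\zeta^2}$, uniformly in $a$.

**Matching Bounds.** Put $y_x=(Z_x-\kappa)_+$, and let bars denote averages over $x$. Since $Z_x\le y_x+\kappa$ and $w\ge0$,

$$\langle Z,a\rangle\le\langle y-\bar y\mathbf1,a\rangle+\bar y+\kappa-\bar Z.$$

Cauchy–Schwarz and the law of large numbers give, uniformly in $a$,

$$\sigma\langle Z,a\rangle\le\zeta\big(\sqrt{\alpha V}+o(1)\big)+\sigma(m+\kappa)+o(1).$$

For $c_1>c_2\ge0$, we have $c_1\sqrt{r^2+\zeta^2}-c_2\zeta\ge r\sqrt{c_1^2-c_2^2}$. Hence $\varphi(r)\ge\beta_\kappa(r)-o(1)$ for each fixed $r$.

For the upper bound, choose $w=y/(n\bar y)$. Then $\zeta^2\to\sigma^2V/(\alpha m^2)$ and $\langle Z,a\rangle\to P/m$. At $r=r_\kappa$, this gives

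$$\varphi(r_\kappa)\le\frac\sigma{\alpha m}-\frac{\sigma P}m+o(1)=\beta_\kappa(r_\kappa)+o(1).$$

**The Speed-Ups.** The variable $\operatorname{dist}(rU,K)$ is bounded by $r$ and has the same law as $\operatorname{dist}(re_1,K)$. Averaging over $U$ therefore gives

$$\delta(r)\ge\beta_\kappa(r)-o(1),\qquad\delta(r_\kappa)\to\beta_\kappa(r_\kappa).$$

By P1, $\phi(r_\kappa\pm\epsilon)\le\phi(r_\kappa)\pm\epsilon\phi'(r_\kappa)+\epsilon^2/2$. Insert the preceding bounds, and let $d\to\infty$ and then $\epsilon\downarrow0$. We obtain

$$\phi'(r_\kappa)\to q_\kappa:=\beta_\kappa(r_\kappa)\sqrt{1-\alpha V},$$

which is the value of $q$ in Eq. 9.

The functions $\phi'$ and $\delta$ are nondecreasing, while $r_\kappa$ and $q_\kappa$ are continuous and strictly increasing in $\kappa$. Bracketing with a finite grid of values of $\kappa$ shows that the root of $\phi'(r)=q_\kappa$ converges to $r_\kappa$, and that $\delta$ at this root converges to $\beta_\kappa(r_\kappa)$, uniformly on compact sets. Consequently,

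$$S_g\to\frac{r_\kappa}{q_\kappa}=\frac1{1-\alpha P},\qquad S_i\to\frac{\beta_\kappa(r_\kappa)^2}{q_\kappa^2}=\frac1{1-\alpha V}.$$

This proves Thm. 3. ∎
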